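\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\FO}{\textsf{FO}}
\newcommand{\MSO}{\textsf{MSO}}
\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\MTL}{\textsf{MTL}}
\newcommand{\NMTL}{\textsf{NMTL}}
\newcommand{\NWTL}{\textsf{NWTL}}
\newcommand{\ECNTL}{\textsf{EC\_NTL}}
\newcommand{\CARET}{\textsf{CaRet}}
\newcommand{\TL}{\mathsf{TL}}
\newcommand{\JTL}{\mathsf{JTL}^{\downarrow}}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\match}{\mathit{match}}
\newcommand{\unit}{\mathit{unit}}
\newcommand{\nx}{\mathit{next}}
\newcommand{\pv}{\mathit{prev}}
\newcommand{\fw}{\mathit{fwd}}
\newcommand{\bw}{\mathit{bwd}}
\newcommand{\mt}{\mathit{mt}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\suc}{\mathit{succ}}
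\newcommand{\df}{\mathit{def}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Dc}{\mathcal{D}}

\title{Kamp's theorem fails for timed context-free temporal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamp's theorem has a counterpart for nested words and a counterpart for timed words. In both settings, modalities of bounded quantifier depth capture first-order logic, provided that rational time constants are allowed. We show that it has no counterpart for their combination, the behaviours of real-time pushdown systems in the pointwise semantics. No temporal logic whose modalities have bounded first-order quantifier depth is expressively complete, whatever real constants it uses. This remains true after adding every monadic second-order modality that ignores the stack, ignores time, or measures time only from the current position. The failure already occurs on words of duration less than five that consist of a sequence of calls followed by their returns. The same argument gives a strict hierarchy of timed context-free temporal logics, and shows that no finite set of first-order modalities is complete for untimed nested words with two stacks. We then show that a single binder for positions restores completeness on timed words whose call structure has bounded Strahler dimension. These include the words used in our lower bound for timed logics.
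\end{abstract}

\section{Introduction}

The usual measure of the expressive power of a temporal logic is first-order logic (\FO). By Kamp's theorem~\cite{Kamp68}, the until and since modalities of \LTL\ define every first-order property of words. A theorem of this kind tells the designer of a specification language that no modality is missing.

For recursive programs, behaviours are \emph{nested words}, in which calls are matched with returns. The logic \CARET~\cite{AEM04} has modalities that follow this matching. Bozzelli, Murano, and Peron~\cite{BMP18} combined it with dense time in two logics, Event-Clock Nested Temporal Logic (\ECNTL) and Nested Metric Temporal Logic (\NMTL). They showed that the combination needs modalities of its own. On words of the form $\call^N\ret^N$, the property ``some call lasts exactly one time unit'' cannot be expressed with the modalities of \CARET\ and the global event-clock modalities~\cite[Theorem~2]{BMP18}. Their timed abstract modalities do express it. We ask whether adding modalities in this way can ever yield a Kamp theorem.

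\medskip\noindent\textbf{Expressive completeness.}
For each ingredient alone the answer is positive. Alur et al.~\cite{AABEIL08} proved that the logic \NWTL, which has finitely many modalities, is as expressive as \FO\ over nested words. A similar result holds for operator precedence words~\cite{CMP22}.

For real time, Hirshfeld and Rabinovich~\cite{HR07} showed that finitely many modalities do not suffice over the real line. This obstacle disappears when rational constants are allowed~\cite{HOW13}, and also when counting modalities are added~\cite{Hunter13}. For timed words, Ho, Ouaknine, and Worrell~\cite{HOW19} obtained completeness by adding generalised until and since modalities to Metric Temporal Logic (\MTL). They use rational constants in general, and integer constants on words of bounded duration.

An impossibility theorem for timed nested words should therefore allow arbitrary constants, as well as infinite families of modalities such as the counting ones. We know of no earlier result, positive or negative, on expressive completeness in this combined setting.

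\medskip\noindent\textbf{Our contribution.}
We define an increasing sequence of logics $\TL_q$, interpreted in the pointwise semantics. The logic $\TL_q$ contains all first-order modalities of quantifier depth at most $q$, with arbitrary real constants. It also contains every modality of monadic second-order logic (\MSO), of any depth, that does not use the matching, does not use time, or measures time only from the current position. Already $\TL_0$ includes \ECNTL, \NMTL, \NWTL, and the complete logic of~\cite{HOW19}.

Our main result (Theorem~\ref{thm:main}) is that no $\TL_q$ contains \FO, even over the words $\call^N\ret^N$ of duration less than five. Moreover, $\TL_{q+1}$ is strictly more expressive than $\TL_q$ for each $q\geq2$.

The separating properties extend the example of~\cite{BMP18}. A call of duration one is a closed walk with two steps, one along the matching and one across a time unit. We use longer closed walks of the same kind. The difficulty is that a temporal formula can follow such a walk as often as it likes, and can run finite automata along the word between steps. We build words in which one turn of the walk acts as an affine map. A closed walk is then an integer fixed point of this map, and its existence is a divisibility condition for a prime that the formula cannot detect.

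The construction also applies to untimed nested words with two stacks (Theorem~\ref{thm:two}), for which temporal logics were developed in~\cite{BCGZ14,LN12}. Other structures without a finite complete set of modalities were found by Hodkinson~\cite{Hodkinson94} and, for branching time, by Rabinovich and Maoz~\cite{RM01}.

Finally, we add a binder that stores one position. We prove that one such register gives expressive completeness on each class of finite or infinite timed words of bounded Strahler dimension (Theorem~\ref{thm:binder}). The proof adapts the quantifier elimination of Bollig, Fortin, and Gastin~\cite{BFG18} and Fortin~\cite{Fortin19} for monotone relations. For untimed nested words, a one-variable hybrid extension of \CARET\ is known to be complete~\cite{BL11}. Table~\ref{tab} summarises the results.

\begin{table}[tb]
\centering
\caption{Expressive completeness for \FO\ (pointwise semantics).}\label{tab}
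\smallskip
\begin{tabular}{lll}
\hline
Models & Kind of logic & A complete one exists\\
\hline
nested words & finitely many modalities & yes \cite{AABEIL08}\\
timed words & bounded depth, rational constants & yes \cite{HOW19}\\
timed nested words & bounded depth, real constants & \textbf{no} (Theorem~\ref{thm:main})\\
two-stack nested words & bounded depth & \textbf{no} (Theorem~\ref{thm:two})\\
timed nested, bounded dimension & bounded depth, one register & \textbf{yes} (Theorem~\ref{thm:binder})\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

We use the models of~\cite{BMP18}. Fix a finite set of propositions that includes $\call$, $\ret$, and $\mathit{int}$. A \emph{timed word} is a nonempty finite or infinite sequence $w=(\sigma_0,\tau_0)(\sigma_1,\tau_1)\ldots$. Each $\sigma_i$ is a set of propositions containing exactly one of these three, which makes position $i$ a call, a return, or an internal position. The timestamps $\tau_i$ are non-negative reals. They are non-decreasing, and unbounded if $w$ is infinite.

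\medskip\noindent\textbf{Matching.}
Calls and returns are matched like opening and closing brackets, and some may remain unmatched. We write $\mu(i,j)$ if $j$ is the matching return of the call $i$, and we then call $(i,j)$ an \emph{arc}. Two distinct arcs are either disjoint as intervals, or one encloses the other.

\medskip\noindent\textbf{First-order and monadic logic.}
Formulas of \MSO\ have variables for positions and for sets of positions. The atoms are $p(x)$ for a proposition $p$, $X(x)$, $x<y$, $x=y$, $\mu(x,y)$, and the \emph{metric atoms}
\[
\tau_y-\tau_x\sim c\qquad(c\in\mathbb{R},\ {\sim}\in\{<,\leq,=,\geq,>\}).
\]
The logic \FO\ is the fragment without set quantifiers.

We use one standard consequence of B\"uchi's theorem~\cite{Buchi60}. Let $\theta(x)$ be an \MSO\ formula over ordinary finite words, with order and letter predicates only. Then there is a morphism $\eta$ into a finite monoid such that the truth of $\theta$ at the displayed letter of a word $uav$ depends only on $(\eta(u),a,\eta(v))$.

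\section{Temporal logics with definable modalities}

A \emph{modality} is an \MSO\ formula $M(x;X_1,\ldots,X_r)$ whose only free position variable is $x$. A set of modalities generates a temporal logic. Its formulas are built from propositions by Boolean connectives and by the rule that forms $M(\psi_1,\ldots,\psi_r)$. This last formula holds at position $i$ if $M$ is true when $x$ is $i$ and each $X_j$ is the set of positions satisfying $\psi_j$.

A temporal formula \emph{expresses} a sentence $\Phi$ over a class of words if, on that class, it holds at position $0$ exactly in the models of $\Phi$. A temporal logic is \emph{expressively complete} over a class if it defines there the same sets of positions as the \FO\ formulas with one free variable. A complete logic thus expresses every \FO\ sentence.

\begin{definition}
An \MSO\ formula is \emph{pure} if it contains no $\mu$-atom or contains no metric atom. The formulas of \emph{mixing rank} $0$ are the Boolean combinations of pure formulas. The formulas of mixing rank at most $q+1$ are the Boolean combinations of formulas $\theta$ and $\exists y\,\theta$, where $\theta$ has mixing rank at most $q$ and $y$ is a position variable.

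A modality $M(x;X_1,\ldots,X_r)$ is \emph{anchored} if each of its metric atoms contains a free occurrence of $x$. The logic $\TL_q$ is generated by all modalities of mixing rank at most $q$ together with all anchored modalities.
\end{definition}

Atoms are pure, so a first-order modality of quantifier depth $q$ has mixing rank at most $q$. The modalities of \ECNTL\ and \NMTL\ are anchored, since abstract and caller paths are definable from $<$ and $\mu$, and delays are measured from the current position. The modalities of \NWTL, the counting modalities, and the generalised until and since of~\cite{HOW19} are anchored too. So is a modality that runs a visibly pushdown automaton on the events in a time window around the current position.

Operators that store a position or change the underlying word are not modalities in this sense. Examples are freeze quantifiers and the \emph{within} operator of~\cite{AEM04}. We consider such an operator in Section~\ref{sec:binder}.

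\section{Failure of expressive completeness}

Let $\match(x,y)$ stand for $\mu(x,y)\vee\mu(y,x)$, and $\unit(x,y)$ for $|\tau_y-\tau_x|=1$. Define
\begin{align*}
\mathit{Walk}_1(x,y)&:=\exists z\,(\match(x,z)\wedge\unit(z,y)),\\
\mathit{Walk}_{r+1}(x,y)&:=\exists z\,(\mathit{Walk}_r(x,z)\wedge\mathit{Walk}_r(z,y)),\\
\Phi_q&:=\exists x\,\mathit{Walk}_{q+1}(x,x).
\end{align*}
The existential sentence $\Phi_q$ says that there is a closed walk of $2^{q+1}$ steps that alternate between $\match$ and $\unit$. Its only time constant is $1$. On the words $\call^N\ret^N$, the sentence $\Phi_0$ is the property used in~\cite{BMP18}.

Let $\Wc$ be the class of finite timed words whose untimed part is $\{\call\}^N\{\ret\}^N$ for some $N$, and whose timestamps are strictly increasing rationals in $(0,5)$.

\begin{theorem}\label{thm:main}
Let $q\geq2$. No formula of $\TL_q$ expresses $\Phi_q$ over $\Wc$, and none expresses it over the class of infinite timed words. The logic $\TL_{q+1}$ expresses $\Phi_q$ over all timed words.
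\end{theorem}

\begin{corollary}
Consider a temporal logic generated by first-order modalities of bounded quantifier depth, with arbitrary real constants. It is not expressively complete over $\Wc$, over finite timed words, or over infinite timed words. It still misses an \FO\ sentence after all pure and all anchored \MSO\ modalities are added.
\end{corollary}

The last assertion of Theorem~\ref{thm:main} is immediate: $\mathit{Walk}_{q+1}(x,x)$ is a modality of quantifier depth $q+1$, and it suffices to apply the eventually operator to it. We prove the lower bound in two steps. We first establish it for auxiliary structures called rings, and then encode rings as timed words.

\subsection{Rings}

Fix an even number $L\geq4$. For integers $\lambda\geq3$ and $m\geq1$, the \emph{ring} $\Ring_{\lambda,m}$ is a structure with $L$ sorts $T_0,\ldots,T_{L-1}$, called \emph{tracks}. Each track is an ordered copy of $\{0,\ldots,\lambda m\}$, and we refer to these numbers as \emph{coordinates}. There are $L$ \emph{links}, each providing the comparisons $<$, $=$, $>$ between two tracks:
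\begin{itemize}
\item for $i<L-1$, link $i$ compares a coordinate of $T_i$ with a coordinate of $T_{i+1}$;
\item link $L-1$ compares a coordinate $j$ of $T_{L-1}$ with $\lambda(k-m)$, for a coordinate $k$ of $T_0$.
\end{itemize}
The ring \emph{closes} if one can choose an element of each track so that all links give equality. All chosen coordinates are then the same number $k$, and $k=\lambda(k-m)$. The solution $k=\lambda m/(\lambda-1)$ lies in $[0,\lambda m]$, and $\lambda$ is coprime to $\lambda-1$. Hence
\begin{equation}\label{eq:close}
\Ring_{\lambda,m}\text{ closes}\quad\Longleftrightarrow\quad \lambda-1\text{ divides }m.
\end{equation}

A \emph{ring formula} is an \MSO\ formula over this signature in which each variable, for elements or for sets, belongs to one track. The signature does not depend on $\lambda$ or $m$. A ring formula is \emph{local} if at least one link does not occur in it. It is \emph{pure} if it uses only even links or only odd links. Mixing rank is defined from pure ring formulas as before.

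The first lemma is a locality argument in the style of Feferman--Vaught and Gaifman~\cite{FV59,Gaifman82}.

\begin{lemma}\label{lem:local}
If $2^q<L$, then every ring formula of mixing rank at most $q$ is logically equivalent to a Boolean combination of local formulas.
\end{lemma}
\begin{proof}
A \emph{segment} is a path in the cycle formed by the tracks and links. A formula is \emph{confined} to a segment if all its links, and the tracks of all its free and bound variables, belong to that segment. We show that a formula of mixing rank at most $r\leq q$ is equivalent to a Boolean combination of formulas confined to segments with at most $2^r$ links. Such formulas are local.

We use the following operation. To apply an existential quantifier to a Boolean combination of confined formulas, put the combination in disjunctive normal form and distribute the quantifier. In each disjunct, move out of its scope the conjuncts in which the quantified variable is not free.

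For $r=0$, consider a formula using only even links; the odd case is the same. Each track lies on exactly one even link, so each atom is confined to a single even link. The operation above preserves confinement to a single even link, for quantifiers of either kind. Structural induction gives the claim.

For the step from $r$ to $r+1$, let the quantified variable belong to track $T$. The conjuncts left in its scope are confined to segments that contain $T$ and have at most $2^r$ links. All these segments lie in the one that extends $2^r$ links from $T$ in each direction. That segment has $2^{r+1}<L$ links.
\end{proof}

A \emph{ring program} is a finite sequence of definitions of sets $S_1,S_2,\ldots$, each contained in one track. The set $S_j$ is defined by a Boolean combination of local formulas, with one free element variable and with $S_1,\ldots,S_{j-1}$ as set parameters. Different formulas may omit different links, so a program can carry information around the ring many times. The next lemma shows that it still cannot tell whether the ring closes.

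\begin{lemma}\label{lem:ring}
For every ring program there are $\lambda$, $m$, and $m'$ such that $\Ring_{\lambda,m'}$ closes, $\Ring_{\lambda,m}$ does not, and each set $S_j$ contains coordinate $0$ in one of these rings iff it does in the other.
\end{lemma}
\begin{proof}
\textbf{From local formulas to words.}
Let $\theta$ be a local formula in the definition of $S_j$. We regard the free element variable of that definition as a free variable of $\theta$, whether or not it occurs. Fix a link $i$ omitted by $\theta$, and give each element of the ring a \emph{height}:
\begin{itemize}
\item if $i=L-1$, the height of an element is its coordinate;
\item if $i<L-1$, coordinate $k$ has height $\lambda(k-m)$ on $T_0,\ldots,T_i$, and height $k$ on $T_{i+1},\ldots,T_{L-1}$.
\end{itemize}
Every track order, and every link other than $i$, is now a comparison of heights. All heights lie in the integer interval $H=[-\lambda m,\lambda(\lambda-1)m]$.

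Let $W_m$ be the word indexed by $H$ whose letter at $h$ records which tracks have an element of height $h$, and which of $S_1,\ldots,S_{j-1}$ contain these elements. By relativising its variables to the appropriate letters, we turn $\theta$ into an \MSO\ formula $\theta'$ over $W_m$. Neither $\theta'$ nor its alphabet depends on $\lambda$ or $m$. Fix a morphism into a finite monoid for $\theta'$, as in Section~2.

\medskip\noindent\textbf{Choice of $\lambda$.}
The program yields finitely many monoids. Choose $e\geq1$ such that $s^e=s^{2e}$ for every element $s$ of each of them. Let $p$ be a prime not dividing $e$, and put
\[
\lambda=p+1,\qquad K=e\lambda.
\]
Then $p$ does not divide $K$.

We say that a statement holds for \emph{almost all} $m$ if it holds for all positive multiples of some power of $K$. Finitely many such statements hold together for almost all $m$. Almost all $m$ exceed any given bound. Also, for $\alpha\in\Z[1/K]$ and almost all $m$, the number $\alpha m$ is an integer divisible by any given power of $K$.

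A property $F(m,k)$, with $k\in\Z$, is \emph{tame} if for almost all $m$ it agrees with a fixed Boolean combination of conditions
\[
k\equiv b\pmod{K^h}\qquad\text{and}\qquad k\leq\alpha m+b,
\]
where $h\geq0$, $b\in\Z$, and $\alpha\in\Z[1/K]$. Tame properties are closed under Boolean operations. They include congruences modulo any divisor of a power of $K$.

\medskip\noindent\textbf{Claim 1.} If $F(m,k)$ is tame, then so are the properties
\[
F(m,\lambda(k-m))\qquad\text{and}\qquad \lambda\mid k\ \wedge\ F(m,m+k/\lambda).
\]
\textbf{Proof of Claim 1.}
It suffices to treat the basic conditions. For almost all $m$,
\begin{align*}
\lambda(k-m)\leq\alpha m+b&\iff k\leq(1+\alpha/\lambda)m+\lfloor b/\lambda\rfloor,\\
\lambda(k-m)\equiv b\pmod{K^h}&\iff\lambda k\equiv b\pmod{K^h}.
\end{align*}
Here $\alpha/\lambda\in\Z[1/K]$, and the last condition depends only on $k$ modulo $K^h$. For almost all $m$ and all $k$ divisible by $\lambda$,
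\begin{align*}
m+k/\lambda\leq\alpha m+b&\iff k\leq\lambda(\alpha-1)m+\lambda b,\\
m+k/\lambda\equiv b\pmod{K^h}&\iff k\equiv\lambda b\pmod{\lambda K^h}.
\end{align*}
This proves Claim 1.

\medskip\noindent\textbf{Claim 2.}
Suppose that for each letter $a$, the property ``$k\in H$ and $W_m$ has $a$ at $k$'' is tame. Then the property ``$k\in H$ and $\theta'$ holds at $k$ in $W_m$'' is tame.

\medskip\noindent\textbf{Proof of Claim 2.}
Let $\eta$ be the morphism for $\theta'$. Let $Q$ be a power of $K$ divisible by all moduli used to describe the letters. The inequalities in these descriptions cut $H$ into intervals
\[
[c_0,c_1),\ \ldots,\ [c_{r-1},c_r),\qquad c_i=\alpha_i m+b_i.
\]
The same list of pairs $(\alpha_i,b_i)$ works for almost all $m$, because the order between two affine functions of $m$ is eventually constant. On $[c_i,c_{i+1})$, the letter at $k$ depends only on $i$ and on $k$ modulo $Q$.

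For almost all $m$ we have $c_i\equiv b_i\pmod{eQ}$. Hence the factor of $W_m$ on $[c_i,c_{i+1})$ is a prefix of $v_iv_iv_i\ldots$, for a word $v_i$ of length $Q$ independent of $m$. Let $g_i(\ell)$ be the image under $\eta$ of the prefix of length $\ell$. Since $\eta(v_i)^e$ is idempotent,
\[
g_i(\ell+eQ)=g_i(\ell)\qquad\text{for }\ell\geq eQ.
\]
Thus $g_i(\ell)$ is determined by $\min(\ell,eQ)$ and the residue of $\ell$ modulo $eQ$. For $\ell=c_{i+1}-c_i$, both are constant for almost all $m$. For $\ell=k-c_i$, both are described by tame conditions.

If $k\in[c_i,c_{i+1})$, the prefix of $W_m$ before $k$ has image
\[
g_0(c_1-c_0)\cdots g_{i-1}(c_i-c_{i-1})\,g_i(k-c_i).
\]
So each possible value of this image is described by a tame property. The same argument from right to left applies to the suffix after $k$. These two images and the letter at $k$ determine the truth of $\theta'$. This proves Claim 2.

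\medskip\noindent\textbf{Conclusion.}
We show by induction on $j$ that ``coordinate $k$ belongs to $S_j$ in $\Ring_{\lambda,m}$'' is tame. Let $\theta$ be a local formula in the definition of $S_j$. The tracks and the earlier sets are tame in terms of coordinates. By Claim 1 they are tame in terms of heights, so the letters of $W_m$ are tame. By Claim 2 the truth of $\theta$ is tame in terms of heights, and by Claim 1 again it is tame in terms of coordinates. Boolean closure completes the step.

At $k=0$, each basic condition has a constant truth value for almost all $m$. Hence there is an $h$ such that, for every $j$, the truth of $0\in S_j$ is the same for all positive multiples of $K^h$. Take $m=K^h$ and $m'=pK^h$. The prime $p=\lambda-1$ divides $m'$ but not $m$, so the lemma follows from~\eqref{eq:close}.
\end{proof}

\subsection{Encoding rings as timed words}\label{sec:encode}

We now prove Theorem~\ref{thm:main}. Fix $q\geq2$ and a formula $\psi$ of $\TL_q$. Put $n=2^{q-2}$ and $L=8n=2^{q+1}$. Choose a positive rational $\varepsilon$ such that $(4n+2)\varepsilon$ is less than $1$, and less than the distance to $\Z$ of every non-integer constant occurring in $\psi$. For all $\lambda$ and $m$ we define a word $w_{\lambda,m}\in\Wc$.

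\medskip\noindent\textbf{The untimed word.}
Let $\pi$ be the cyclic permutation
\[
1\to2\to4\to\cdots\to2n\to2n-1\to2n-3\to\cdots\to3\to1
\]
of $\{1,\ldots,2n\}$; for $n=1$ it is the transposition. Call $i$ \emph{ascending} if $\pi(i)>i$, and \emph{descending} otherwise. The map $\pi$ is increasing on the ascending indices, and also on the descending indices.

There are $4n$ \emph{blocks}, named $Y_i$ and $E_i$ for $1\leq i\leq2n$. Each consists of $\lambda m+1$ consecutive calls, with coordinates $0,\ldots,\lambda m$ in this order. The blocks are arranged in three successive \emph{zones}, by increasing index within each zone:
\begin{itemize}
\item zone $0$ contains the blocks $E_i$ with $i$ ascending;
\item zone $1$ contains all blocks $Y_i$;
\item zone $2$ contains the blocks $E_i$ with $i$ descending.
\end{itemize}
These calls are followed by equally many returns. A return inherits the block and the coordinate of its matching call.

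For $0\leq r<2n$ and $i=\pi^r(1)$, we identify
\[
T_{4r},\quad T_{4r+1},\quad T_{4r+2},\quad T_{4r+3}
\]
with the returns of $Y_i$, the calls of $Y_i$, the calls of $E_i$, and the returns of $E_i$, respectively. Thus the positions of the word are the elements of $\Ring_{\lambda,m}$, and each track is an interval of positions. Position $0$ is coordinate $0$ of $T_2$.

\medskip\noindent\textbf{The timestamps.}
Write $\zeta(B)$ for the zone of a block $B$. Give each block a \emph{call slot} $a(B)$ and a \emph{return slot} $b(B)$:
\[
a(Y_i)=a(E_i)=i,\qquad b(Y_i)=i,\qquad b(E_i)=\pi(i).
\]
Within each zone, both slots increase along the order of the blocks. Put $\delta=1/(\lambda m+1)$. The call and the return with coordinate $k$ in block $B$ receive the timestamps
\[
\zeta(B)+\varepsilon\,(a(B)+\delta k)\qquad\text{and}\qquad
5-\zeta(B)-\varepsilon\,(b(B)+\delta k).
\]
There is one exception: on the return track $T_{L-1}$, we replace $k$ in the second expression by $m+k/\lambda$. This value increases with $k$ and stays within $[0,\lambda m]$. The timestamps are strictly increasing rationals in $(0,5)$, so $w_{\lambda,m}\in\Wc$.

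\begin{lemma}\label{lem:atoms}
Fix the tracks of the positions $x$ and $y$. In $w_{\lambda,m}$, each of the following atoms is equivalent to a quantifier-free ring formula that does not depend on $\lambda$ or $m$:
\begin{enumerate}
\item a proposition, an equality, or an order atom, using no link;
\item the atom $\mu(x,y)$, using at most the even link at the track of $x$;
\item a metric atom in $x,y$ whose constant is an integer or occurs in $\psi$, using at most the odd link at the track of $x$.
\end{enumerate}
Moreover, $w_{\lambda,m}$ satisfies $\Phi_q$ iff $\Ring_{\lambda,m}$ closes.
\end{lemma}
\begin{proof}
Propositions are constant on each track. The order between distinct tracks is fixed, and within a track it is the order of coordinates or its reverse. This gives~(1). The two tracks on an even link are the calls and returns of one block, so $\match$ is exactly equality across the even links. This gives~(2).

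For~(3), write each timestamp in the form $d+\varepsilon u$ displayed above, where the integer $d$ depends only on the track. On a call track, $u$ lies in the range $[a(B),a(B)+1)$. On a return track, it lies in the range $(-b(B)-1,-b(B)]$. The ranges of two distinct tracks are disjoint, except in two cases: the calls of $Y_i$ and $E_i$, and the returns of $E_i$ and $Y_{\pi(i)}$. These are exactly the pairs of tracks on odd links. For each such pair, the two integers $d$ differ by $1$.

Now
\[
\tau_y-\tau_x=D+\varepsilon(u_y-u_x),\qquad |u_y-u_x|<4n+2,
\]
where the integer $D$ is determined by the two tracks. Let $c$ be the constant of the atom. If $c\neq D$, the choice of $\varepsilon$ makes the truth value of the atom constant. If $c=D$, it depends on the sign of $u_y-u_x$. This sign is constant if the ranges are disjoint, and is given by the coordinate order if the tracks coincide. Otherwise it is given by the odd link between the tracks. For link $L-1$, this holds because comparing $m+j/\lambda$ with $k$ is the same as comparing $j$ with $\lambda(k-m)$.

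In particular, $\unit$ is exactly equality across the odd links. Each track lies on one even and one odd link. A walk of $L$ steps alternating between $\match$ and $\unit$ therefore goes around the ring once. A closed walk of this kind exists iff the ring closes.
\end{proof}

\noindent\textbf{From the formula to a ring program.}
For each subformula $\chi$ of $\psi$ and each track $T$, let $S_{\chi,T}$ be the set of positions in $T$ that satisfy $\chi$. We define these sets by a ring program, taking subformulas in increasing order of size. Propositions and Boolean connectives are immediate.

Let $\chi=M(\chi_1,\ldots,\chi_r)$, and place the free variable $x$ of $M$ on $T$. Replace each existential position quantifier of $M$ by a disjunction over the tracks, and each set variable by one set variable per track. Replace the atoms according to Lemma~\ref{lem:atoms}. This gives a ring formula, independent of $\lambda$ and $m$, that defines $S_{\chi,T}$ from the earlier sets.
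\begin{itemize}
\item Suppose that $M$ has mixing rank at most $q$. Pure formulas become pure ring formulas, so the result has mixing rank at most $q$. Since $2^q<L$, Lemma~\ref{lem:local} makes it a Boolean combination of local formulas.
\item Suppose that $M$ is anchored. Then the only odd link that can occur is the one at $T$, so the result is already local.
\end{itemize}
Apply Lemma~\ref{lem:ring} to this program. The formula $\psi$ has the same truth value at position $0$ of $w_{\lambda,m}$ and of $w_{\lambda,m'}$. By Lemma~\ref{lem:atoms}, exactly one of these words satisfies $\Phi_q$. Hence $\psi$ does not express $\Phi_q$ over $\Wc$.

\medskip\noindent\textbf{Infinite words.}
Choose $C>6$ such that $C>5+|c|$ for every constant $c$ of $\psi$. Append to each $w_{\lambda,m}$ the same \emph{tail} of internal positions, with timestamps $C+1,C+2,\ldots$. This does not affect $\Phi_q$. Treat the tail as one more sort. Every atom of $\psi$ relating it to a track has a constant truth value.

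Regard the tail as a segment of its own. The operation used in the proof of Lemma~\ref{lem:local} then writes each translated modality, of either kind, as a Boolean combination of local ring formulas and formulas confined to the tail.

By induction on $\chi$, the set of tail positions satisfying $\chi$ belongs to a finite list of sets that is independent of $\lambda$ and $m$. Which member occurs is determined by the truth values of finitely many local ring sentences about the earlier sets. Indeed, once these truth values are fixed, the definition of that set involves only the fixed tail and fixed subsets of it.

Consequently, each tail sentence in the definition of $S_{\chi,T}$ can be replaced by a Boolean combination of local ring sentences. We again obtain a ring program, and the same argument applies. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Nested words with two stacks}

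A \emph{two-stack nested word} is an untimed word in which each position is internal, or is a call or return of exactly one of two stacks. The stacks give matchings $\mu_1$ and $\mu_2$. In this setting, call an \MSO\ formula pure if it uses at most one of the two matchings, and define mixing rank accordingly.

\begin{theorem}\label{thm:two}
For every $q$, some \FO\ sentence over finite two-stack nested words is not expressed by any temporal formula whose modalities have mixing rank at most $q$. In particular, no finite set of first-order modalities is expressively complete over these words.
\end{theorem}
\begin{proof}
We may assume $q\geq1$. Put $L=2^{q+1}$. List the tracks of $\Ring_{\lambda,m}$ in order, with increasing coordinates on even tracks and decreasing coordinates on odd tracks. Replace each element by two consecutive positions, its \emph{first} and \emph{second} copy.

The first copies are calls of stack $1$ on even tracks, and returns of stack $1$ on odd tracks. On $T_1,\ldots,T_{L-2}$, the second copies are calls of stack $2$ on odd tracks and returns of stack $2$ on even tracks. The second copy of $k\in T_0$ is a call of stack $2$ if $m\leq k\leq2m$. The second copy of $j\in T_{L-1}$ is a return of stack $2$ if $\lambda$ divides $j$. All remaining positions are internal.

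Then $\mu_1$ is equality across the even links, on first copies, and $\mu_2$ is equality across the odd links, on second copies. For link $L-1$, note that the $m+1$ calls $k=m,\ldots,2m$ are matched with the returns $j=0,\lambda,\ldots,\lambda m$, respectively.

Define a \emph{step} as follows: move to the $\mu_1$-partner, then to the next position, then to the $\mu_2$-partner, then to the previous position. An \FO\ sentence says that some walk of $L/2$ steps is closed. It holds iff the ring closes.

A temporal formula translates to a ring program as in Section~\ref{sec:encode}, with a separate set for each subformula, track, and copy. Order atoms use no link. The letter predicates are constant on each copy of a track, except on the second copies of $T_0$ and $T_{L-1}$. There they are defined by the local formula ``some element is equal to this one across link $L-1$'', which we place at the start of the program. Lemmas~\ref{lem:local} and~\ref{lem:ring} now give the result.
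\end{proof}

\section{Expressive completeness with one binder}\label{sec:binder}

A modality can follow one step of a walk, but after many such steps a temporal formula no longer knows where it started. We therefore add one register for positions. This is the binder of hybrid logic, a variant of the freeze quantifier of~\cite{AH94}. The logic $\JTL$ has the syntax
\begin{align*}
\varphi::={}&\top\mid p\mid\varrho\mid\neg\varphi\mid\varphi\vee\varphi\mid{\downarrow}\varphi\mid
\mathsf X\varphi\mid\mathsf Y\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf S\,\varphi\\
&\mid\mathsf X^\mu\varphi\mid\mathsf Y^\mu\varphi\mid
\mathsf X_{\succ c}\varphi\mid\mathsf Y_{\succ c}\varphi,
\end{align*}
where $c\geq0$ and ${\succ}\in\{>,\geq\}$.

The operators $\mathsf X,\mathsf Y,\mathsf U,\mathsf S$ are next, previous, and the non-strict until and since of \LTL. The operator $\mathsf X^\mu$ moves from a call to its matching return, and $\mathsf Y^\mu$ moves back. The \emph{time jumps} $\mathsf X_{\succ c}$ and $\mathsf Y_{\succ c}$ move from $i$ to
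\[
\fw_{\succ c}(i)=\min\{j>i:\tau_j-\tau_i\succ c\},\qquad
\bw_{\succ c}(i)=\max\{j<i:\tau_i-\tau_j\succ c\},
\]
respectively. A move to a position that does not exist makes the formula false. The binder $\downarrow$ stores the current position, and $\varrho$ holds exactly at the stored position. A formula is \emph{closed} if every $\varrho$ is in the scope of a binder.

Closed formulas translate directly into \FO. Without $\downarrow$ and $\varrho$, the logic is a fragment of $\TL_0$.

\medskip\noindent\textbf{Strahler dimension.}
Let $A_0$ be the set of all arcs of a timed word. Let $A_{j+1}$ be the set of arcs that enclose two disjoint arcs of $A_j$. Then $A_{j+1}\subseteq A_j$. The arcs in $A_j\setminus A_{j+1}$, and their endpoints, have \emph{level} $j$. This is the Strahler numbering of the call forest.

Let $\Dc_k$ be the class of finite and infinite timed words with $A_k=\emptyset$. It contains all words of stack height at most $k$. For $k\geq1$ it also contains $\Wc$, and it places no bound on stack height, duration, or the number of events per time unit.

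\begin{theorem}\label{thm:binder}
For every $k$ and every \FO\ formula $\varphi(x)$, one can construct a closed $\JTL$ formula equivalent to $\varphi(x)$ at every position of every word in $\Dc_k$. Its time constants are absolute values of constants of $\varphi$.
\end{theorem}

For the proof, fix $k$. We first note that levels are definable by closed formulas. Write $\mathsf F\theta$ for $\mathsf X(\top\,\mathsf U\,\theta)$. The calls of the arcs in $A_j$ are defined by $\gamma_j$, where
\[
\gamma_0=\mathsf X^\mu\top,\qquad
\gamma_{j+1}={\downarrow}\,\mathsf F\bigl(\mathsf Y^\mu\gamma_j\wedge
\mathsf F(\gamma_j\wedge\mathsf F\,\mathsf Y^\mu\varrho)\bigr).
\]
Indeed, an arc encloses two disjoint arcs of $A_j$ iff its interior contains a return of $A_j$ followed later by a call of $A_j$. Put $\call_j=\gamma_j\wedge\neg\gamma_{j+1}$ and $\ret_j=\mathsf Y^\mu\call_j$.

A \emph{term} is a composition, possibly empty, of the following partial functions on positions:
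\begin{itemize}
\item $\nx_\theta$ and $\pv_\theta$, which give the nearest strictly later and strictly earlier position satisfying a closed formula $\theta$;
\item $\fw_{\succ c}$ and $\bw_{\succ c}$;
\item $\mt$, which exchanges the ends of each arc and fixes all other positions.
\end{itemize}
We write $\suc$ for $\nx_\top$ and $\pred$ for $\pv_\top$.

For every term $t$ and every formula $\chi$, closed or not, there is a formula $\langle t\rangle\chi$ with the following meaning at $i$: the position $t(i)$ is defined and satisfies $\chi$, with the register unchanged. We take $\langle\nx_\theta\rangle\chi=\mathsf X(\neg\theta\,\mathsf U\,(\theta\wedge\chi))$, and symmetrically for $\pv_\theta$. The time jumps are primitive, and
\[
\langle\mt\rangle\chi=\mathsf X^\mu\chi\vee\mathsf Y^\mu\chi\vee
(\neg\mathsf X^\mu\top\wedge\neg\mathsf Y^\mu\top\wedge\chi).
\]
Compositions are obtained by nesting. In particular, the statement $\df\,t(y)$ that $t(y)$ is defined is a closed formula evaluated at $y$.

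A comparison involving an undefined term is false. With this convention,
\begin{equation}\label{eq:flip}
s(u)\leq t(y)\iff \df\,s(u)\wedge\df\,t(y)\wedge\neg\bigl(t(y)\leq\pred(s(u))\bigr).
\end{equation}
Call a formula in $y,u$ \emph{solved for $y$} if it is a Boolean combination of closed formulas at $y$, closed formulas at $u$, and comparisons $y\leq t(u)$.

\begin{lemma}\label{lem:solve}
Over $\Dc_k$, every comparison $t(y)\leq s(u)$ or $s(u)\leq t(y)$ is equivalent to a formula solved for $y$.
\end{lemma}
\begin{proof}
By~\eqref{eq:flip} it suffices to treat $t(y)\leq s(u)$. We may also take $s$ to be the identity, since we can afterwards substitute $s(u)$ for $u$ and add the conjunct $\df\,s(u)$. Note that~\eqref{eq:flip} directly solves every comparison $s(u)\leq y$.

First let $t$ be a basic function. We have
\begin{align*}
\nx_\theta(y)\leq u&\iff(\theta(u)\wedge y\leq\pred(u))\vee y\leq\pred(\pv_\theta(u)),\\
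\pv_\theta(y)\leq u&\iff\df\,\pv_\theta(y)\wedge(\neg\df\,\nx_\theta(u)\vee y\leq\nx_\theta(u)),\\
\fw_{\succ c}(y)\leq u&\iff y\leq\bw_{\succ c}(u),\\
\bw_{\succ c}(y)\leq u&\iff\df\,\bw_{\succ c}(y)\wedge\neg(\fw_{\succ c}(\suc(u))\leq y).
\end{align*}

For $\mt$, we distinguish the finitely many cases for the level and kind of $y$. If $y$ is not an end of an arc, the comparison is $y\leq u$. Otherwise let $j<k$ be its level. An arc of level $j$ encloses no two disjoint arcs of level $j$. The endpoints of level $j$ therefore form a sequence of nests
\[
\call^{n_1}\ret^{n_1}\,\call^{n_2}\ret^{n_2}\ldots.
\]

Suppose that $y$ is a call. Let $r$ be the last return of level $j$ at or before $u$. It is $u$ or $\pv_{\ret_j}(u)$, according to whether $\ret_j$ holds at $u$. If it does not exist, then $\mt(y)\leq u$ is false. Otherwise
\[
\mt(y)\leq u\iff \mt(r)\leq y\leq r\ \vee\ y\leq\pv_{\ret_j}(\mt(r)).
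\]
The first disjunct covers the nest of $r$, and the second covers the earlier nests.

Suppose that $y$ is a return, and put $d=\nx_{\call_j}(u)$. Symmetrically,
\[
\mt(y)>u\iff d\leq y\leq\mt(d)\ \vee\ \nx_{\call_j}(\mt(d))\leq y.
\]

Finally, let $t=f\circ t'$ with $f$ basic. Substitute $t'(y)$ for $y$ in the solved form of $f(y)\leq u$, and add the conjunct $\df\,t'(y)$. Closed formulas at $t'(y)$ become closed formulas at $y$. The remaining comparisons have the shorter term $t'$ on the left, and are solved by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binder}]
A comparison $y\leq t(y)$ is defined by the closed formula
\[
{\downarrow}\langle t\rangle(\top\,\mathsf S\,\varrho).
\]
By Lemma~\ref{lem:solve}, every comparison between two terms in the same variable is therefore a closed formula at that variable.

Call a formula \emph{reduced} if it is a Boolean combination of closed formulas at variables and comparisons between terms. We show that every subformula of $\varphi(x)$ has an equivalent reduced form over $\Dc_k$. We rename bound variables so that $x$ is never quantified, and allow $x$ as an additional free variable throughout.

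Propositions and order atoms are immediate. The atom $\mu(u,v)$ says that $u<v$ and $\mt(u)=v$. For $u<v$ and $c\geq0$, the condition $\tau_v-\tau_u\succ c$ is $\fw_{\succ c}(u)\leq v$. Every metric atom is a Boolean combination of such conditions and order atoms.

Consider $\exists y\,\chi$ with $\chi$ reduced. Solve all comparisons for $y$, and turn those involving only $y$ into closed formulas. Distribute the quantifier over a disjunctive normal form, distinguish cases according to which bounds are defined, and move out the conjuncts without $y$. We are left with formulas
\[
\exists y\,\Bigl(\theta(y)\wedge\bigwedge_i s_i<y\wedge\bigwedge_j y\leq t_j\Bigr),
\]
where $\theta$ is closed and the $s_i,t_j$ are defined terms in other variables.
\begin{itemize}
\item If there is a lower bound, the formula holds iff every $\nx_\theta(s_i)$ is defined and is at most every $t_j$. The greatest of the $\nx_\theta(s_i)$ is then a witness.
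\item If there are only upper bounds, it holds iff $\top\,\mathsf S\,\theta$ holds at every $t_j$.
\item If there are no bounds, it holds iff $(\top\,\mathsf S\,\theta)\vee(\top\,\mathsf U\,\theta)$ holds at $x$.
\end{itemize}
Each alternative is reduced. Finally, a reduced formula in the single variable $x$ is a closed $\JTL$ formula at $x$.
\end{proof}

For every $k\geq1$ we have $\Wc\subseteq\Dc_k$. By Theorems~\ref{thm:main} and~\ref{thm:binder}, the number of position registers needed to make first-order modalities of bounded depth expressively complete over $\Dc_k$ is exactly one.

\section{Conclusions}

Nested words and timed words each admit a Kamp theorem, but timed nested words do not. In the pointwise semantics, \ECNTL\ and \NMTL\ cannot be completed by first-order modalities of bounded depth, even with arbitrary constants and all pure and anchored \MSO\ modalities. One recursive descent and return, within five time units, is enough to show this. A second stack has the same effect as time.

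One position register gives completeness when the Strahler dimension is bounded. The logic is the same for every bound, but our translation depends on the bound. We have not determined whether one register suffices over all timed nested words. We have also not treated the continuous semantics, or timed logics with the within operator.

\end{document}
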